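\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{pbm}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Kernel machines with two layers and universally consistent interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether minimum norm interpolation of noisy data can be consistent for every distribution. For kernel machines with one layer the answer is negative: every sequence of continuous kernels chosen in advance fails on some distribution. For machines with a second, linear layer, which learn a mixture of basis kernels, the answer is positive. One fixed norm, with no parameter to tune, gives a consistent interpolant whenever the labels have finite variance. Nothing is assumed about the input distribution, the dimension, or the regression function. The result covers radial kernels with learned widths, and kernels on learned features. For bounded labels and non-atomic inputs, a distribution-free oracle inequality with leading constant one is also proved. Its remainder decays as a power of the sample size, and the exponent is determined, within a factor of six, by the covering exponent of the basis kernels.
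\end{abstract}

\section{Introduction}

A learning rule is \emph{universally consistent} when it converges to the regression function for every distribution of the data \cite{Stone}. Kernel machines have this property if their regularization parameter decreases at a suitable speed \cite{SC}. Without regularization they become minimum norm interpolation rules, and may or may not generalize. In fixed dimension, inconsistency has been proved for the Laplace kernel \cite{RZ}, for Sobolev norms \cite{Buchholz,KSNM}, and for many translation invariant kernels \cite{BBP}. Consistent interpolation, known as benign overfitting, occurs in linear models under conditions on the covariates \cite{BLLT,KZSS}; see \cite{BS,KB} for recent work on general norms. It also occurs for local averages with singular weights when the inputs have a density \cite{DGK,BRT}, but these rules do not minimize a norm.

The closest earlier result is due to Haas, Holzm\"uller, von Luxburg and Steinwart \cite{HHLS}. They add a narrow spike to a smooth kernel, and prescribe its height and width as functions of the sample size. The interpolant is then consistent provided that balls of radius $t$ have probability $O(t^\beta)$, a property they call almost universal consistency. To our knowledge, it has remained open whether any minimum norm interpolation rule is universally consistent. A related question, raised in \cite{BBP} for neural networks, is whether learning the features can restore consistency.

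We approach the problem through the kernel machines with two layers of Dinuzzo \cite{Dinuzzo}. The key idea of that paper is that such a machine, once trained, is an ordinary kernel machine whose kernel has been learned. When the second layer is linear, the kernel ranges over a convex hull, as in multiple kernel learning \cite{Lanckriet,BLJ,MP}. The experiments in \cite{Dinuzzo} also contain a suggestive observation: on three regression datasets, with basis kernels of many widths, the test error appeared to be best with no regularization at all.

Section \ref{sec2} shows that interpolation with one layer is never universally consistent, even if the kernel changes with the sample size. Section \ref{sec3} describes the norm $\Omega$ induced by two layers, and section \ref{sec4} proves that interpolation with this norm is universally consistent. The proof freezes the learned kernel and uses convexity of the set of kernels to control the cost of the last few examples. Section \ref{sec5} gives finite sample bounds. They imply that the expected square loss $L$ of the interpolant, clipped to $[-1,1]$, is at most
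\begin{equation}\label{intro}
\inf_g\left(\sqrt{L(g)}+\frac{\Omega(g)}{\sqrt n}\right)^2+o(1),
\end{equation}
uniformly over all distributions with non-atomic inputs and labels in $[-1,1]$. Bounds of this form were known for linear models with Gaussian covariates \cite{KZSS}. The proofs are collected in the Appendix.

\section{Interpolation with one layer}\label{sec2}

Let $X$ be a separable metric space, and let $(x,y),(x_1,y_1),\ldots,(x_n,y_n)$ be independent pairs in $X\times\R$ with common law $P$, where $\E y^2<\infty$. Write $P_X$ for the law of $x$, and
\[
f^*(x)=\E[y\mid x],\qquad L(f)=\E(y-f(x))^2,\qquad L^*=L(f^*).
\]
An estimator $\hat f$ built from the $n$ examples is \emph{consistent} for $P$ if $\hat f(x)-f^*(x)\to0$ in probability. Let $\pi_M$ denote clipping to $[-M,M]$. When $|y|\le M$, consistency implies $\E L(\pi_M\hat f)\to L^*$. For labels $\pm1$, it implies that the sign of $\hat f$ attains the Bayes error in the limit.

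The norm of the reproducing kernel Hilbert space (RKHS) of a kernel $K$ is denoted by $\|\cdot\|_K$, and is infinite outside that space. Given kernels $K_1,K_2,\ldots$, interpolation with one layer is the following problem.

\begin{pbm}\label{P1}
\[
\min_f\ \|f\|_{K_n},\quad\textrm{subject to}\quad f(x_i)=y_i,\quad i=1,\ldots,n.
\]
\end{pbm}

\begin{thm}\label{T1}
Let $K_1,K_2,\ldots$ be continuous, strictly positive definite kernels on $[0,1]$, and let the labels be uniform signs independent of the inputs. There is a non-atomic $P_X$ such that, for every $n$, the solution of Problem \ref{P1} satisfies
\[
\Pr\left(|\hat f(x)-f^*(x)|>1/2\right)\ge 3/64 .
\]
\end{thm}

The same holds on any domain containing a segment. In particular, no schedule for the spikes in \cite{HHLS} makes that rule universally consistent. The kernel has to depend on the data.

\section{Interpolation with two layers}\label{sec3}

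Let $\widetilde K_1,\widetilde K_2,\ldots$ be a countable family of measurable \emph{basis kernels} with $\widetilde K_j(x,x)\le1$. Following \cite{Dinuzzo}, consider $f=f_2\circ f_1$, where the first layer $f_1=(f^1,\ldots,f^q)$ has squared norm $\sum_j\|f^j\|^2_{\widetilde K_j}$, and the second layer is $f_2(z)=w^Tz$ with $\|w\|_2\le1$. For fixed $w$, the least norm of a first layer producing $f$ is $\|f\|_K$, where $K=\sum_jw_j^2\widetilde K_j$ \cite{Aronszajn}. Optimizing over $w$ and $q$ gives the norm
\[
\Omega(f)=\inf_{K\in\cK}\|f\|_K ,
\]
where $\cK$ is the convex hull of the basis kernels. We also allow $\cK$ to be any larger convex set of measurable kernels inside the pointwise closure of this hull. Continuously parameterized families are included in this way.

\begin{pbm}\label{P2}
\[
\min_f\ \Omega(f)^2,\quad\textrm{subject to}\quad f(x_i)=y_i,\quad i=1,\ldots,n.
\]
\end{pbm}

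An input that occurs several times is kept once, with the mean of its labels, as least squares requires. Let $S$ be the set of inputs, $\by\in\R^S$ the vector of labels, and $V$ the infimum in Problem \ref{P2}. Since the infimum need not be attained, a \emph{solution} means any interpolant $\hat f$, measurable in the data and the test input, with $\Omega(\hat f)^2\le V+1$. All the results hold for every solution.

For a finite set $Z\subset X$, let $\cB(Z)$ be the closure of the set of Gram matrices of the basis kernels on $Z$, and $\cR(Z)$ its convex hull. The Gram matrices of $\cK$ form a dense subset of the compact set $\cR(Z)$. Let $\cN(\epsilon)$ be the least number such that, for every $Z$, each matrix in $\cB(Z)$ is within Frobenius distance $\epsilon|Z|$ of one of $\cN(\epsilon)$ basis Gram matrices. We use three conditions, none of which involves the distribution of the data.
\begin{itemize}
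\item[(C1)] For every finite $Z$, the identity matrix $I$ belongs to $\cR(Z)$.
\item[(C2)] For some $A\ge1$ and all $0<\epsilon\le1$, $\log\cN(\epsilon)\le A\log^A(e/\epsilon)$.
\item[(C3)] The functions with $\Omega(f)<\infty$ are dense in $L^2(\mu)$ for every probability measure $\mu$ on $X$.
\end{itemize}

For $u\in\R^Z$ and a positive semi-definite matrix $R$, put
\[
\|u\|_R^2=\sup_c\left(2c^Tu-c^TRc\right),\qquad \Omega_Z(u)=\min_{R\in\cR(Z)}\|u\|_R .
\]
If $R$ is the Gram matrix of $K$, then $\|u\|_R$ is the least value of $\|f\|_K$ over functions whose restriction $f_Z$ equals $u$. The set $\{u:\|u\|_R\le1\}$ is called the \emph{ellipsoid} of $R$.

\begin{lem}\label{L1}
Assume (C1).
\begin{itemize}
\item[(a)] If $\|u_j\|_{R_j}\le a_j$ for finitely many $j$, and $a=\sum_ja_j>0$, then $\|\sum_ju_j\|_R\le a$ for $R=\sum_ja_jR_j/a$.
\item[(b)] $\Omega_Z$ is a norm, with $\|u\|_\infty\le\Omega_Z(u)\le\|u\|_2$. Its unit ball is the convex hull of the ellipsoids of the matrices in $\cB(Z)$.
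\item[(c)] $\sqrt V=\Omega_S(\by)=\inf_g\left(\Omega(g)+\|\by-g_S\|_2\right)$.
\end{itemize}
\end{lem}

By part (c), interpolation has the same optimal value as a regularized problem of square-root type \cite{BCW}. This does not by itself give consistency. A solution is free to fit the noise with kernels of intermediate width, and these affect the predictions away from the data.

\subsection{Examples of basis kernels}\label{sec31}

\paragraph{Gaussian kernels of all widths.}
Let $X$ be a separable Hilbert space, and take $\exp(-\theta\|x-x'\|^2)$ with rational $\theta>0$. By Schoenberg's theorem \cite{Schoenberg}, $\cK$ may be the set of all continuous radial kernels with unit diagonal that are positive definite in every dimension. Problem \ref{P2} then selects the radial kernel in which the data are cheapest to interpolate.

Letting $\theta\to\infty$ gives (C1). The entries of the Gram matrix lie in $[0,1]$ and are monotone in $\theta$, so $\|R-R'\|_F^2$ is at most the difference between the sums of the entries of $R$ and $R'$. Dividing the range of this sum into equal intervals gives $\cN(\epsilon)\le(2/\epsilon)^2$. Finally, the kernel sections span an algebra that generates the Borel sets and has the constant $1$ as a bounded limit. The monotone class theorem gives (C3).

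\paragraph{Compactly supported kernels.}
On $\R^N$, let $\cK$ consist of the finite mixtures of the kernels $(1-\theta\|x-x'\|)_+^N$, $\theta\ge0$, which are positive definite \cite{Askey}. Conditions (C1) and (C2) hold as before. Combinations of sections approximate uniformly every continuous function with compact support, which gives (C3). Here the Gram matrix equals $I$ for all large $\theta$, so the Gram matrices of $\cK$ form a compact set. Hence Problem \ref{P2} always has an exact minimizer, and it is a continuous function.

\paragraph{Learned features.}
Conditions (C1) and (C3) survive the addition of basis kernels, and (C2) survives finite unions. A family of kernels with pseudo-dimension $p$ has $\cN(\epsilon)\le(C/\epsilon)^{2p}$ \cite{Haussler}. One can therefore add all the kernels $\exp(-\|\psi(x)-\psi(x')\|^2)$ in which $\psi$ is a linear map on $\R^N$ \cite{SB}, or a ReLU network of fixed architecture with arbitrary weights \cite{GJ}. On a cube, $\psi$ may also range over the unit ball of a Gaussian RKHS, whose entropy is polylogarithmic \cite{Zhou}.

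Some restriction such as (C2) is needed. If $\cK$ contains all continuous kernels with diagonal at most one, then $\Omega$ is the uniform norm. For labels $\pm1$, every continuous interpolant with values in $[-1,1]$ is then a solution.

\section{Universal consistency}\label{sec4}

From now on, (C1) and (C2) are assumed. The letter $C$ denotes constants that depend at most on the bound assumed for $\cN$. For $n\ge2$, put
\[
\cN_0=\cN(n^{-3}/2),\qquad \Lambda=\log^3n\cdot\log(n\cN_0).
\]

For a fixed kernel, each new example increases the squared norm of the interpolant by at least the squared prediction error on that example. Liang and Recht \cite{LR} use this fact to bound an average of the risks over all sample sizes. To reach the final interpolant, we need to know that the last examples cost no more than their share. The next lemma provides this. It rests on the observation that deleting examples at random acts like mixing the kernel with the identity, a computation familiar from dropout \cite{WWL}. The second layer has already been optimized over such mixtures.

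\begin{lem}\label{L2}
Let $|S|=n\ge2$ and $R\in\cR(S)$. Let $U$ be a uniformly random subset of $S$ of size $t\ge1$, and $R_U$ the corresponding submatrix. Then
\[
\E\|\by_U\|^2_{R_U}\ge\frac tn\,V .
\]
\end{lem}

We must also account for the dependence of the kernel on the labels. A finite set $\cG\subset\cR(Z)$ of invertible matrices is an \emph{$\eta$-cover} if for every $u\in\R^Z$ there is $G\in\cG$ with $\|u\|_G^2\le(1+\eta)\Omega_Z(u)^2$. Maurey's sampling argument \cite{Pisier} gives covers of size $e^{o(n)}$.

\begin{lem}\label{L3}
Let $|Z|=2n$, $8/n\le\eta\le1$ and $0<\epsilon\le1$. There is an $\eta$-cover with
\[
\log|\cG|\le C\eta^{-2}\left(\cN(\epsilon)+\epsilon n\right)\log\cN_0 .
\]
\end{lem}

The next lemma says that a function of small norm which vanishes on much of the sample is small elsewhere. Part (a) uses Maurey's argument in the uniform norm, as in \cite{RV}.

\begin{lem}\label{L4}
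List a set $Z$ of $2n$ points in uniformly random order $x_1,\ldots,x_{2n}$, and let $n/2\le t\le n$. Let $\mathcal U$ be the set of $u$ with $\Omega_Z(u)\le1$ that vanish at $x_1,\ldots,x_t$.
\begin{itemize}
\item[(a)] With probability at least $1-1/n$, all $u\in\mathcal U$ satisfy $\|u\|_2^2\le C\Lambda$.
\item[(b)] $\E\sup_{u\in\mathcal U}\sum_{i=1}^t|u(x_{n+i})|\le C\sqrt n$.
\end{itemize}
\end{lem}

These facts combine into a decomposition of the error. It is stated for an arbitrary estimator, which may use randomness independent of the sample.

\begin{lem}\label{L5}
Let $P_X$ be non-atomic and $|y|\le M$. Let $\hat f$ be an estimator, and $W$ an integrable random variable with $\sqrt W\ge\Omega(\hat f)+\|\by-\hat f_S\|_2$. Let $H=\E\log|\cG(Z)|$, where $\cG(Z)$ is an $\eta$-cover on a set $Z$ of $2n$ independent inputs. For an integer $1\le m\le n/2$, put $\delta=m/n$ and
\[
\gamma=\frac1n\Big[(1+\eta)\E W-\max\big\{(1-\delta)\E V,\ (n-m)L^*-16M^2H\big\}\Big].
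\]
Then $\gamma\ge0$, and $\pi_M\hat f(x)-f^*(x)$ has the law of a sum $D_1+D_2$ such that
\begin{gather}
\frac{1-\kappa}{1+\delta}\,\E D_1^2\le\frac\gamma\delta-L^*+\frac{16M^2H}{\kappa m}\qquad\textrm{for all }0<\kappa\le1,\label{D1}\\
\E D_2^2\le C\Lambda\gamma+\frac{4M^2}n,\qquad \E\min\{1,|D_2|\}\le\delta+C\gamma^{1/4}.\label{D2}
\end{gather}
\end{lem}

The term $D_1$ is the error of an interpolant that uses the frozen kernel and omits a few examples. The term $D_2$ is the effect of putting them back. The second bound in (\ref{D2}) has no logarithmic factor, which allows atoms and unbounded labels to be treated as perturbations.

\begin{thm}\label{T2}
Under (C1)--(C3), every solution of Problem \ref{P2} is consistent for every distribution with $\E y^2<\infty$.
\end{thm}

The theorem applies to all the families of subsection \ref{sec31} that satisfy (C2). The inputs may be singular, partly atomic or, for Gaussian kernels, infinite dimensional. The noise may depend on the input in any way.

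\section{A distribution-free oracle inequality}\label{sec5}

For labels in $[-1,1]$, define the excess risk and the approximation term by
\[
\mathcal E_n=\E L(\pi_1\hat f)-L^*,\qquad
\mathcal A_n=\inf_g\left(\sqrt{L(g)}+\frac{\Omega(g)}{\sqrt n}\right)^2-L^* .
\]
The clipped function $\pi_1\hat f$ still interpolates the data, and $0\le\mathcal A_n\le1$.

\begin{thm}\label{T3}
Assume (C1) and $\cN(\epsilon)\le(A/\epsilon)^\nu$ for $0<\epsilon\le1$, where $A,\nu\ge1$. Let $P_X$ be non-atomic, $|y|\le1$ and $n\ge2$. Every solution of Problem \ref{P2} satisfies
\begin{equation}\label{oracle}
\sqrt{\mathcal E_n}\le\sqrt{\mathcal A_n}+\sqrt{r_n},
\end{equation}
where $r_n=C\,n^{-1/(6(\nu+1))}\log^4n$, and $C$ depends only on $A$ and $\nu$.
\end{thm}

Squaring (\ref{oracle}) gives (\ref{intro}). Condition (C3) is not needed, so the model may be misspecified. For the Gaussian family, $A=\nu=2$, and the constant is absolute.

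\subsection{The exponent of the remainder}

When the norm is explicitly constrained, the complexity of the kernel family enters the generalization bounds only through a factor in front of $n^{-1/2}$ \cite{SB,YC}. For interpolation, it has to enter the exponent.

\begin{thm}\label{T4}
For every $\nu\ge1$ and all large $n$, there are a finite family of basis kernels satisfying (C1) and $\cN(\epsilon)\le(2/\epsilon)^\nu$, and a distribution with non-atomic inputs and $|y|\le1$, such that $\mathcal A_n=0$ and every solution of Problem \ref{P2} satisfies
\[
\mathcal E_n\ge c\,n^{-1/(\nu+1)},
\]
where $c>0$ is an absolute constant.
\end{thm}

The best exponent in Theorem \ref{T3} thus lies between $1/(6(\nu+1))$ and $1/(\nu+1)$.

\subsection{Radial kernels}

For mixtures of Gaussian kernels the remainder is much smaller, provided that the distances between inputs do not spread over too many orders of magnitude.

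\begin{thm}\label{T5}
Consider the Gaussian family on a separable Hilbert space. Let $|y|\le1$, and suppose that $\E\|x_1-x_2\|^\alpha+\E\|x_1-x_2\|^{-\alpha}\le B$ for some $\alpha>0$. Then (\ref{oracle}) holds with $r_n=C'n^{-1/2}\log^4n$, where $C'$ depends only on $\alpha$ and $B$.
\end{thm}

Since $\mathcal A_n\le3\Omega(f^*)/\sqrt n$, the excess risk is at most a constant times $(\Omega(f^*)+\log^4n)/\sqrt n$. Up to the logarithms, interpolation matches the usual dimension-free bound for a regularized machine that knows the best radial kernel and the norm of the target.

\section{Conclusions}

Minimum norm interpolation can be universally consistent. No sequence of continuous kernels fixed in advance achieves this, whereas a machine with two layers achieves it with one fixed norm. What is needed is a rich family of basis kernels of moderate entropy, whose mixtures come arbitrarily close to the identity on finite sets. Our mean square bounds concern the clipped interpolant, and we do not know whether clipping can be removed from them. The exact exponent in Theorem \ref{T3} is also left open, as is the computational cost of Problem \ref{P2} for families with many parameters.

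\appendix
\section*{Appendix (proofs)}

All nets and covers below can be chosen measurably, by taking the first suitable element of a countable list.

\medskip\noindent\textbf{Proof of Theorem \ref{T1}}

Let $\phi_n(a)=K_n(a,\cdot)$, and define $k(n)$ by $4n\le2^{k(n)}<8n$. We construct nested families of intervals, starting with $[0,1]$ at stage $0$. At stage $k$, pick two distinct interior points in each interval of stage $k-1$, and call them $a_1,\ldots,a_{2^k}$. Only finitely many $n$ have $k(n)=k$. By strict positive definiteness there is $\rho>0$, depending on $k$, such that for these $n$
\begin{equation}\label{indep}
\Big\|\sum_jc_j\phi_n(a_j)\Big\|_{K_n}>\rho\sum_j|c_j|\qquad\textrm{for all }c\ne0 .
\end{equation}
The intervals of stage $k$ are disjoint closed neighborhoods of the $a_j$, contained in their parents and of length at most $2^{-k}$. We take them so short that $\|\phi_n(a)-\phi_n(a_j)\|_{K_n}\le\rho/8$ on the $j$-th interval, for the same values of $n$. Let $P_X$ give mass $2^{-k}$ to each interval of stage $k$. This measure is non-atomic, and $f^*=0$.

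Fix $n$, let $k=k(n)$, and let $E_i$ be the span of the $\phi_n(x_l)$ with $l\ne i$. Fewer than $n$ of the $\phi_n(a_j)$ are within distance $\rho$ of $E_i$. Otherwise the projections of $n$ of them on $E_i$ would be linearly dependent, contradicting (\ref{indep}). Let $B_i$ be the event that, for some $j$, both $x$ and $x_i$ lie in the $j$-th interval and $\phi_n(a_j)$ is farther than $\rho$ from $E_i$. Then
\[
\Pr(B_i)\ge(2^k-n)4^{-k}\ge\frac3{32n}.
\]
On $B_i$ no other training input lies in the interval of $x$, so the events $B_i$ are disjoint.

The solution is $\hat f=\sum_iy_iw_i$, where $w_i$ is the minimum norm function equal to $1$ at $x_i$ and to $0$ at the other inputs. On $B_i$,
\[
\|w_i\|_{K_n}=\frac1{\mathrm{dist}(\phi_n(x_i),E_i)}\le\frac8{7\rho},\qquad |w_i(x)-1|\le\frac8{7\rho}\cdot\frac\rho4=\frac27 .
\]
Changing the sign of $y_i$ therefore moves $\hat f(x)$ by more than $1$. Given inputs in $B_i$, we get $|\hat f(x)|>1/2$ with probability at least $1/2$. Summing over $i$ completes the proof.

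\medskip\noindent\textbf{Proof of Lemma \ref{L1}}

We have $\|u\|_R\le a$ if and only if $c^Tu\le a(c^TRc)^{1/2}$ for all $c$. Part (a) follows from concavity of the square root.

Part (a) gives the triangle inequality for $\Omega_Z$. Taking for $c$ a signed coordinate vector gives the lower bound in (b), and $R=I$ gives the upper bound. The unit ball is convex and contains the ellipsoids. Conversely, if $\Omega_Z(u)\le1$, then $u=Rc$ with $c^TRc\le1$, for a convex combination $R=\sum_jd_jR_j$ of matrices in $\cB(Z)$. Hence $u=\sum_jd_jR_jc$, where
\[
\sum_jd_j\|R_jc\|_{R_j}=\sum_jd_j(c^TR_jc)^{1/2}\le1 .
\]
This proves (b).

Clearly $\sqrt V\ge\Omega_S(\by)$. Let $R$ attain $\Omega_S(\by)$ and $0<a<1$. The matrix $R'=(1-a)R+aI$ is invertible, and is a limit of Gram matrices of $\cK$. So $V\le\|\by\|_{R'}^2\le\|\by\|_R^2/(1-a)$, and letting $a\to0$ gives the first equality in (c). By (b), $\Omega_S(\by)\le\Omega(g)+\|\by-g_S\|_2$ for every $g$. Taking interpolants for $g$ gives the second equality.

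\medskip\noindent\textbf{Proof of Lemma \ref{L2}}

For every $c\in\R^S$ we have $\|\by_U\|^2_{R_U}\ge2c_U^T\by_U-c_U^TR_Uc_U$. Put $a=(t-1)/(n-1)$. A point belongs to $U$ with probability $t/n$, and a pair with probability $at/n$. Since the diagonal of $R$ is at most one,
\[
\E\|\by_U\|^2_{R_U}\ge\frac tn\left(2c^T\by-c^T\big(aR+(1-a)I\big)c\right).
\]
The matrix $aR+(1-a)I$ belongs to $\cR(S)$. By Lemma \ref{L1}(c), the supremum of the right side over $c$ is at least $tV/n$.

\medskip\noindent\textbf{Proof of Lemma \ref{L3}}

Let $\mathcal F$ be a net of at most $\cN_0$ basis Gram matrices, of radius $n^{-2}$. Each $R\in\cB(Z)$ satisfies $R\preceq F+n^{-2}I$ for some $F\in\mathcal F$. A vector $v$ in the ellipsoid of $R$ can then be written as $Fc+n^{-2}c$, with $c^TFc+n^{-2}\|c\|_2^2\le1$. Thus
\begin{equation}\label{split}
v=v'+v'',\qquad\|v'\|_F\le1,\qquad\|v''\|_2\le1/n .
\end{equation}

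Let $\bar R$ be the mean of a net of at most $\cN(\epsilon)$ basis Gram matrices, of radius $2\epsilon n$. Put $R_0=(\bar R+I)/2\in\cR(Z)$ and $b=2\cN(\epsilon)+4\epsilon n$. Each $R\in\cB(Z)$ satisfies
\[
R\preceq\cN(\epsilon)\bar R+2\epsilon nI\preceq bR_0,
\]
so $\|v\|_{R_0}^2\le b$ on its ellipsoid.

Let $\Omega_Z(u)=1$ and $k=\lceil64b/\eta^2\rceil$. By Lemma \ref{L1}(b), $u$ is the mean of a random vector with values in these ellipsoids. For $k$ independent copies $v_j$, we have $\E\|u-k^{-1}\sum_jv_j\|^2_{R_0}\le b/k$. Fix a realization for which this norm is at most $\eta/8$, and split each $v_j$ as in (\ref{split}), with a matrix $F_j\in\mathcal F$. Since $1/n\le\eta/8$, Lemma \ref{L1}(a) gives $\|u\|_G\le1+\eta/4$ for
\[
G=\frac1{1+\eta/4}\Big(\frac1k\sum_{j=1}^kF_j+\frac\eta8R_0+\frac\eta8I\Big).
\]
There are at most $\cN_0^k$ such matrices, and $(1+\eta/4)^2\le1+\eta$.

\medskip\noindent\textbf{Proof of Lemma \ref{L4}}

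(a) Let $F\in\mathcal F\cup\{I\}$, with $\mathcal F$ as in the previous proof. The rows of $F^{1/2}$ have length at most one. For a uniformly random orthogonal matrix $Q$, all the entries of $F^{1/2}Q$ are at most $C\sqrt{\log n/n}$ in absolute value with positive probability, by concentration on the sphere. Fix such a $Q$. The ellipsoid of $F$ is $\{F^{1/2}Qc:\|c\|_2\le1\}$, and $\|c\|_1\le\sqrt{2n}\|c\|_2$. Let $\mathcal D$ consist of the columns of all these matrices, multiplied by $\pm2\sqrt{2n}$. Then $|\mathcal D|\le4n(\cN_0+1)$, and the elements of $\mathcal D$ have uniform norm at most $C\sqrt{\log n}$. By (\ref{split}) and Lemma \ref{L1}(b), the convex hull of $\mathcal D$ contains the unit ball of $\Omega_Z$.

By Hoeffding's inequality and a union bound over the coordinates, for each $u$ in this ball and each $k\ge1$ there is an average $w$ of $k$ elements of $\mathcal D$ with
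\[
\|u-w\|_\infty\le\rho_k:=C\log n/\sqrt k .
\]
A fixed set of $s$ points avoids $x_1,\ldots,x_t$ with probability at most $(3/4)^s$. Take a union bound over all $k$ and the at most $|\mathcal D|^k$ averages $w$. With probability at least $1-1/n$, every set $\{|w|>\rho_k\}$ that avoids $x_1,\ldots,x_t$ has at most $Ck\log(n\cN_0)$ points.

If $u\in\mathcal U$ and $w$ approximates $u$, then $\{|w|>\rho_k\}$ avoids $x_1,\ldots,x_t$ and contains $\{|u|>2\rho_k\}$. Choosing the least $k$ with $2\rho_k\le a$, we obtain
\[
\#\{|u|>a\}\le Ca^{-2}\log^2n\cdot\log(n\cN_0),\qquad0<a\le1 .
\]
Since $\|u\|_\infty\le1$, it follows that $\|u\|_2^2\le2+\int_{1/\sqrt n}^12a\,\#\{|u|>a\}\,da\le C\Lambda$.

(b) For $u\in\mathcal U$, the sum equals $\sum_{i\le t}(|u(x_{n+i})|-|u(x_i)|)$. Enlarge the supremum to the whole unit ball. Exchanging $x_i$ with $x_{n+i}$ preserves the law of the order, so the terms can be multiplied by independent uniform signs $s_i$. By the contraction principle \cite{LT} and Lemma \ref{L1}(b), the expectation is at most
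\[
2\,\E\sup_{\Omega_Z(u)\le1}\sum_{i\le t}s_iu(x_i)=2\,\E\max_R(s^TRs)^{1/2},
\]
where $R$ ranges over $\cB(\{x_1,\ldots,x_t\})$. The diagonal contributes at most $t$ to $s^TRs$. The entropy bound for Rademacher chaos of order two \cite{dG,YC} states that
\[
\E\max_R\Big|\sum_{i\ne j}s_is_jR_{ij}\Big|\le Ct\Big(1+\int_0^1\log\cN(\epsilon)\,d\epsilon\Big).
\]
The integral is finite by (C2), and Jensen's inequality gives (b).

\medskip\noindent\textbf{Proof of Lemma \ref{L5}}

Draw further independent inputs $x_{n+1},\ldots,x_{2n}$, and let $Z$ be the set of all $2n$ inputs, which are almost surely distinct. Define $\hat u\in\R^Z$ by $\hat u(x_i)=y_i$ for $i\le n$, and $\hat u(x_i)=\hat f(x_i)$ for $i>n$. Lemma \ref{L1}(b) gives $\Omega_Z(\hat u)^2\le W$. Choose $\hat G\in\cG(Z)$ with $\|\hat u\|_{\hat G}^2\le(1+\eta)W$.

\emph{After} this choice, shuffle the $n$ training examples by an independent uniform permutation, and renumber them. The shuffled examples and the further inputs have the same joint law as before. Moreover, given $\hat f$, $\hat G$ and the unshuffled data, the order of the training examples is uniform.

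\emph{Step 1: a fixed kernel.} For $G\in\cG(Z)$ and $0\le t\le n$, let $u_t$ be the vector of least $G$-norm that agrees with the first $t$ labels, and put $J_t=\|u_t\|_G^2$. By Pythagoras' theorem, every $u$ agreeing with these labels satisfies
\begin{equation}\label{pyth}
\|u-u_t\|_G^2=\|u\|_G^2-J_t .
\end{equation}
Taking $u=u_{t+1}$ and using $\|\cdot\|_\infty\le\|\cdot\|_G$, we get
\begin{equation}\label{incr}
\big(y_{t+1}-\pi_Mu_t(x_{t+1})\big)^2\le\big(y_{t+1}-u_t(x_{t+1})\big)^2\le J_{t+1}-J_t .
\end{equation}

\emph{Step 2: uniformity over the cover.} We use a standard exponential supermartingale, see \cite{Zhang}. For $t<n$, define
\begin{align*}
\Delta_t&=\big(y_{t+1}-\pi_Mu_t(x_{t+1})\big)^2-\big(y_{t+1}-f^*(x_{t+1})\big)^2,\\
e_t&=\frac1{2n-t}\sum_{i=t+1}^{2n}\big(\pi_Mu_t(x_i)-f^*(x_i)\big)^2 .
\end{align*}
Condition on the set $Z$ and the first $t$ examples. This determines $\cG(Z)$, and also $u_t$ and $e_t$ for each $G$. The input $x_{t+1}$ is uniform among the remaining points, and $y_{t+1}$ has conditional mean $f^*(x_{t+1})$. So $\Delta_t$ has conditional mean $e_t$ and conditional second moment at most $16M^2e_t$. Also $|\Delta_t|\le4M^2$.

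Let $\lambda=\kappa/(16M^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the conditional mean of $\exp(\lambda((1-\kappa)e_t-\Delta_t))$ is at most one. Multiply over $t_0\le t<t_1$, sum over $G$, and apply Jensen's inequality given $Z$. This yields
\[
\E\max_{G\in\cG(Z)}\sum_{t=t_0}^{t_1-1}\big((1-\kappa)e_t-\Delta_t\big)\le\frac{16M^2H}\kappa .
\]
From now on, $G=\hat G$. Together with (\ref{incr}), the last bound gives
\begin{equation}\label{window}
(1-\kappa)\,\E\sum_{t=t_0}^{t_1-1}e_t\le\E(J_{t_1}-J_{t_0})-(t_1-t_0)L^*+\frac{16M^2H}\kappa .
\end{equation}

\emph{Step 3: the cost of the last $m$ examples.} Lemma \ref{L2}, applied to the shuffle, gives $\E J_{n-m}\ge(1-\delta)\E V$. Inequality (\ref{window}) with $t_0=0$, $t_1=n-m$ and $\kappa=1$ gives $\E J_{n-m}\ge(n-m)L^*-16M^2H$. Hence
\[
\Gamma:=(1+\eta)W-J_{n-m}\quad\textrm{satisfies}\quad0\le J_n-J_{n-m}\le\Gamma,\qquad\E\Gamma\le n\gamma .
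\]

\emph{Step 4: the decomposition.} Independently of everything else, draw $t$ uniformly from $\{n-m,\ldots,n-1\}$ and $i$ uniformly from $\{n+1,\ldots,2n\}$. Put
\[
D_1=\pi_Mu_t(x_i)-f^*(x_i),\qquad D_2=\pi_M\hat f(x_i)-\pi_Mu_t(x_i).
\]
Their sum has the required law. The mean of $D_1^2$ over $i$ is at most $(2n-t)e_t/n\le(1+\delta)e_t$. So (\ref{window}) with $t_0=n-m$ and $t_1=n$ gives (\ref{D1}).

The vector $\hat u-u_t$ vanishes at $x_1,\ldots,x_{n-m}$, and $\Omega_Z(\hat u-u_t)^2\le\Gamma$ by (\ref{pyth}). Also $|D_2|\le\min\{2M,|(\hat u-u_t)(x_i)|\}$. Lemma \ref{L4}(a) now gives the first bound in (\ref{D2}). Let $\Xi$ be the supremum in Lemma \ref{L4}(b), with $n-m$ in place of $t$. It accounts for all but $m$ of the values of $i$, so
\[
\E\min\{1,|D_2|\}\le\delta+\E\Big(\frac{\sqrt\Gamma\,\Xi}n\Big)^{1/2}\le\delta+\frac{(\E\Gamma)^{1/4}(\E\Xi)^{1/2}}{\sqrt n}\le\delta+C\gamma^{1/4}.
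\]

\medskip\noindent\textbf{Proof of Theorem \ref{T2}}

Let $T$ be the countable set of atoms of $P_X$. At each atom, $\hat f$ is eventually the mean of the observed labels, and converges to $f^*$ by the law of large numbers. It remains to treat test inputs outside $T$. Assume $p=P_X(X\setminus T)>0$, and let $P'$ be the law $P$ conditioned on $x\notin T$.

The number $n'$ of training inputs outside $T$ is at least $pn/2$ with probability tending to one. It is therefore enough to prove convergence conditionally on $n'$, for an arbitrary sequence of values with $pn/2\le n'\le n$, and with the test pair drawn from $P'$. Under this conditioning, the $n'$ examples form an independent sample from $P'$. The other examples are independent of them, and are regarded as internal randomness of the estimator.

Let $\sigma=\|y-f^*(x)\|_{L^2(P')}$, and let $\Omega(g)<\infty$, so that $g$ is bounded. The atoms contribute at most $\sum_{x_i\in T}(y_i-g(x_i))^2/N_i$ to $\|\by-g_S\|_2^2$, where $N_i$ is the multiplicity of $x_i$. With $k$ atomic examples, the expectation of this sum is $o(k)$ as $k\to\infty$, by dominated convergence. It is therefore $o(n)$ uniformly in $k\le n$. Lemma \ref{L1}(c) and Minkowski's inequality give $\limsup(\E V/n')^{1/2}\le\|y-g(x)\|_{L^2(P')}$. By (C3),
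\begin{equation}\label{value}
\limsup_n\E V/n'\le\sigma^2 .
\end{equation}

Fix $M>1$, $0<\eta\le1$ and $0<\delta_0<1/2$. Put $\tilde y=\pi_My$ and $\tau=\|y-\tilde y\|_{L^2(P')}$. Let $\tilde f^*$ and $\tilde\sigma^2$ be the regression function and the least risk for the label $\tilde y$ under $P'$. Conditional expectation is an orthogonal projection, so $\|\tilde f^*-f^*\|_{L^2(P')}\le\tau$ and $|\tilde\sigma-\sigma|\le\tau$.

Apply Lemma \ref{L5} to the $n'$ examples with clipped labels, with $m=\lceil\delta_0n'\rceil$ and
\[
\sqrt W=\sqrt{V+1}+\Big(\sum_{x_i\notin T}(y_i-\tilde y_i)^2\Big)^{1/2},
\]
where $V$ is still the value of the original problem. The dependence of $\hat f$ on the unclipped labels is harmless: the proof of Lemma \ref{L5} only requires $\hat f$ and the sample to be independent of the further inputs and the shuffle. By (\ref{value}), $\limsup\E W/n'\le(\tilde\sigma+2\tau)^2$. Lemma \ref{L3} with $\epsilon=(\log n')^{-A-1}$, together with (C2), gives $H=o(n')$. Using the second entry of the maximum that defines $\gamma$, we obtain
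\[
\limsup_n\gamma\le\delta_0\tilde\sigma^2+\beta,\qquad\beta:=(1+\eta)(\tilde\sigma+2\tau)^2-\tilde\sigma^2 .
\]
Now (\ref{D1}) with $\kappa=1/2$ gives $\limsup\E D_1^2\le3\beta/\delta_0$. Where $|f^*|\le M-1$, clipping $\hat f$ does not change $\min\{1,|\hat f-f^*|\}$. By the second bound in (\ref{D2}),
\begin{multline*}
\limsup_n\E\min\{1,|\hat f(x)-f^*(x)|\}\\
\le P'(|f^*|>M-1)+\tau+\sqrt{3\beta/\delta_0}+\delta_0+C(\delta_0\tilde\sigma^2+\beta)^{1/4}.
\end{multline*}
Let $M\to\infty$ and $\eta\to0$, so that $\tau\to0$ and $\beta\to0$. Then let $\delta_0\to0$.

\medskip\noindent\textbf{Proof of Theorem \ref{T3}}

Since $\mathcal E_n\le4$, we may assume that $n$ is large. Apply Lemma \ref{L5} with $M=1$, $W=V+1$ and $\eta\le\delta$. Lemma \ref{L1}(c) gives $V\le n$ and, with Minkowski's inequality, $\E V/n\le L^*+\mathcal A_n$. Using the first entry of the maximum that defines $\gamma$,
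\[
\gamma\le\delta\,\E V/n+\eta+2/n\le4\delta .
\]
Put $z=\E D_1^2/(1+\delta)$, $a=\mathcal A_n+(\eta+2/n)/\delta$ and $b=16(H+1)/m$. By (\ref{D1}), $(1-\kappa)z\le a+b/\kappa$. If $z>b$, the choice $\kappa=\sqrt{b/z}$ gives $z\le a+2\sqrt{bz}$. In all cases, $\sqrt z\le\sqrt a+2\sqrt b$. Also $\E D_1^2\le z+4\delta$, because $z\le4$.

Since $\mathcal E_n=\E(D_1+D_2)^2$, the triangle inequality and the first bound in (\ref{D2}) give
\begin{equation}\label{general}
\sqrt{\mathcal E_n}\le\sqrt{\mathcal A_n}+C\Big(\Lambda\delta+\frac\eta\delta+\frac{H+1}{\delta n}\Big)^{1/2}.
\end{equation}
Under the assumed bound on $\cN$, we have $\Lambda\le C\log^4n$. Take $\epsilon=n^{-1/(\nu+1)}$, $m=\lceil\epsilon^{1/6}n\rceil$ and $\eta=\delta^2$. Lemma \ref{L3} gives
\[
H\le C\delta^{-4}\epsilon n\log n\le C\delta^2n\log n .
\]
Each of the three terms in (\ref{general}) is then at most $C\epsilon^{1/6}\log^4n$.

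\medskip\noindent\textbf{Proof of Theorem \ref{T4}}

Let $x$ be uniform on $[0,1]$, and $y$ an independent uniform sign. Then $f^*=0$ and $\mathcal A_n=0$. Put $a=n^{-1/(\nu+1)}$ and $q=\lfloor an\rfloor=\lfloor a^{-\nu}\rfloor$. Let $\phi_1,\ldots,\phi_q$ be Rademacher functions, so that the $\phi_j(x)$ are independent uniform signs. The basis kernels are
\[
\widetilde K_0(x,x')=1_{\{x=x'\}},\qquad\widetilde K_j(x,x')=(1-a)1_{\{x=x'\}}+a\phi_j(x)\phi_j(x').
\]
Condition (C1) holds. Moreover, $\cN(\epsilon)=1$ for $\epsilon\ge a$, and $\cN(\epsilon)\le q+1\le(2/\epsilon)^\nu$ otherwise.

A function of finite norm has a unique expression $f=\sum_jb_j\phi_j+h$ in which $h$ has countable support, and
\begin{equation}\label{lasso}
\Omega(f)^2=\inf\Big\{\sum_j\frac{b_j^2}{d_j}+\frac{\sum_xh(x)^2}{1-\sum_jd_j}\ :\ d_j\ge0,\ \sum_jd_j\le a\Big\},
\end{equation}
with $0/0=0$. Let $\Phi_{ij}=\phi_j(x_i)$ and $z=\Phi^T\by/\sqrt n$. The $z_j$ are independent normalized sums of $n$ signs. There are absolute constants $c_0>0$ and $C_0\ge1$ such that, with probability tending to one,
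\[
\|\Phi\|_{\mathrm{op}}^2\le C_0n,\qquad\|z\|_2^2\le2q,\qquad k:=\#\{j:z_j\ge2\}\ge c_0q .
\]
The first is the standard bound for a matrix of independent signs with $q\le n$ columns. The other two follow from Chebyshev's inequality and the central limit theorem.

On this event, put $s=1/(2C_0)$. Take $b_j=s/\sqrt n$ and $d_j=s/n$ when $z_j\ge2$, and $b_j=d_j=0$ otherwise. Then $\sum_jd_j=sk/n\le a/2$, and
\[
\|\by-\Phi b\|_2^2\le n-4sk+C_0s^2k=n-\tfrac72sk .
\]
Let $h$ fit the residuals. By (\ref{lasso}),
\[
V\le sk+\big(n-\tfrac72sk\big)(1+2sk/n)\le n-sk/2 .
\]
If $\hat b$ is the coefficient vector of a solution, (\ref{lasso}) also gives
\[
V+1\ge\|\by-\Phi\hat b\|_2^2\ge n-2\sqrt{2nq}\,\|\hat b\|_2 .
\]
Hence $\|\hat b\|_2^2\ge c_1a$ for large $n$, with an absolute constant $c_1>0$. Almost everywhere, $\hat f=\sum_j\hat b_j\phi_j$. By the Paley--Zygmund inequality, $|\hat f|\ge\|\hat b\|_2/2$ on a set of measure at least $3/16$. Thus $\mathcal E_n\ge ca$.

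\medskip\noindent\textbf{Proof of Theorem \ref{T5}}

The moment condition implies that $P_X$ is non-atomic. Let $\tau$ be the largest value of $|\log\|x_i-x_j\|^2|$ over $1\le i<j\le2n$. Then $\E e^{\alpha\tau/2}\le2n^2B$, so $\E\tau\le C'\log n$ by Jensen's inequality.

The off-diagonal entries of the Gram matrix of a finite mixture are $\varphi(\log\|x_i-x_j\|^2)$, where $\varphi(z)=\sum_ld_l\exp(-\theta_le^z)$. This function is entire, and bounded by one on the strip $|\mathrm{Im}\,z|\le1$. Its Taylor coefficients at any real point are therefore bounded by one. Cover $[-\tau,\tau]$ by at most $2\tau+1$ intervals of unit length. At each midpoint, record the first $\lceil C\log n\rceil$ coefficients to precision $1/(8n^2)$. This divides the mixtures into at most $\exp(C(1+\tau)\log^2n)$ classes, within which the Gram matrices differ entrywise by at most $1/(2n^2)$.

If $F$ is a representative of a class, then $R\preceq F+I/n$ for all $R$ in the closure of that class. These closures cover $\cR(Z)$, so the matrices $(F+I/n)/(1+1/n)$ form a $1/n$-cover. Hence $H\le C'\log^3n$ for $\eta=1/n$. Taking $m=\lceil\sqrt n\rceil$ in (\ref{general}) completes the proof.

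\end{document}
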